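# Non-asymptotic error bounds for saddlepoint approximations to Fisher–Bingham normalizing constants on products of spheres and Stiefel manifolds

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Kume et al. (2013) proposed saddlepoint approximations to the normalizing constants of Fisher–Bingham distributions on products of spheres and on Stiefel manifolds. They found the limiting relative errors, in fixed dimension, near uniformity and for two highly concentrated families. We obtain bounds that require no passage to a limit. For any product of Stiefel manifolds and any parameter value we define a number $\epsilon$ that is computable at the saddlepoint. If $\epsilon$ is below an absolute constant, the first- and second-order relative errors are $O(\epsilon)$ and $O(\epsilon^2)$, with constants free of all parameters and dimensions. For the Fisher matrix distribution on $q$-frames in $\mathbb R^d$, $\epsilon=O(q^3/d)$ uniformly in the parameter; for well-conditioned Kent distributions on $p$ spheres, $\epsilon=O(p/d)$. Both first-order rates are attained, and both bounds improve with concentration. We also show that, in fixed dimension and for almost every parameter value, the approximations become exact at high concentration if and only if a semidefinite relaxation of the problem of finding the mode is exact. Unless the manifold is a single sphere, the first-order error grows exponentially on a nonempty open set of parameters.

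*Some key words:* Directional data; Fisher matrix distribution; Kent distribution; Quadratic form; Relative error; Semidefinite relaxation.

## 1. INTRODUCTION

Write $\mathcal V_{d,q}$ for the Stiefel manifold of $d\times q$ matrices with orthonormal columns, and let $\mathcal M=\mathcal V_{d_1,q_1}\times\cdots\times\mathcal V_{d_p,q_p}$. We identify $(X_1,\ldots,X_p)$ with the vector $x\in\mathbb R^r$ of its stacked columns, where $r=\sum d_iq_i$. The Fisher–Bingham distribution on $\mathcal M$ has normalizing constant

$$\mathcal C(a,B)=\int_{\mathcal M}\exp(a^Tx+x^TBx)\,dx, \tag{1}$$

where $a\in\mathbb R^r$, $B$ is symmetric, and the invariant measure on $\mathcal V_{d,q}$ has mass $2^q\pi^{dq/2}/\Gamma_q(d/2)$. A product of spheres has every $q_i=1$.

Building on Kume & Wood (2005), Kume et al. (2013) expressed (1) through the joint density of $m=\sum q_i(q_i+1)/2$ quadratic forms in normal variables, and applied saddlepoint approximations to that density. Their Propositions 2 and 3 give the relative error at the uniform distribution. Their Propositions 4 and 5 show that it tends to zero along rays of Fisher matrix and multicomponent Kent distributions. These results give no rate, keep the dimensions fixed, and do not cover general $(a,B)$.

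The purpose of this paper is to bound the error at a given parameter value, with absolute constants, and to determine for almost every parameter value whether it vanishes at high concentration. The main result is Proposition 2.

For a mean of $n$ independent $m$-vectors, Tang & Reid (2025) bounded the relative error of the saddlepoint density by $O(m^4/n)$, and Katsevich (2025) improved this to $O(m^2/n)$, under regularity conditions. Our quadratic forms are not in general such a mean. For the uniform distribution they are, and the rate $m^2/n$ then reads $q^4/d$ on $\mathcal V_{d,q}$ and $p^2/d$ on $p$ spheres. We obtain $q^3/d$ and $p/d$ for whole families.

Bagyan & Richards (2024) bounded the remainders of series for the matrix Fisher and Bingham constants, under growth restrictions on the parameters. Wu et al. (2026) gave uniform asymptotics for the Bingham constant on one sphere. The closest work in method is Barvinok & Rudelson (2022), who showed that the Fourier integral for a system of central quadratic forms is nonzero under a spectral condition. From them we take the matrix called $\Lambda$ below and its use in bounding the cubic and quartic terms. Our estimates for the tails of the integral are different.

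## 2. REPRESENTATION OF THE RELATIVE ERROR

Let $\mathcal E$ be the $m$-dimensional space of symmetric block-diagonal matrices with blocks of orders $q_1,\ldots,q_p$. For $x\in\mathbb R^r$ put $u(x)=\mathrm{diag}(X_i^TX_i)\in\mathcal E$. For any block-diagonal $g$, let $L_gx$ correspond to $(X_1g_1,\ldots,X_pg_p)$. If $t\in\mathcal E$, then $L_t$ is symmetric, $L_t^2=L_{t^2}$ and $x^TL_tx=\mathrm{tr}\{tu(x)\}$.

On the set of $\lambda\in\mathcal E$ for which $C(\lambda)=L_\lambda-2B$ is positive definite, define

$$\Phi(\lambda)=\tfrac12\mathrm{tr}\,\lambda+\tfrac12a^TC(\lambda)^{-1}a-\tfrac12\log\det C(\lambda).$$

This function is strictly convex and diverges at the boundary and at infinity, so it has a unique minimizer $\hat\lambda$, the saddlepoint. Put $\hat C=C(\hat\lambda)$. The saddlepoint equation says that $x\sim\mathcal N_r(\hat C^{-1}a,\hat C^{-1})$ satisfies $Eu(x)=I$.

Let $\hat K''$ be the covariance matrix of the $m$ distinct entries of $u(x)$. Let $Z$ be the vector of these entries, standardized to have mean zero and identity covariance, and denote its joint cumulants by $K_{jkl}$ and $K_{jkln}$. Put

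$$\hat\rho_4=\sum_{j,l}K_{jjll},\quad \hat\rho_{13}^2=\sum_l\Big(\sum_jK_{jjl}\Big)^2,\quad \hat\rho_{23}^2=\sum_{j,k,l}K_{jkl}^2,\quad T=\frac{\hat\rho_4}8-\frac{\hat\rho_{13}^2}8-\frac{\hat\rho_{23}^2}{12}.$$

With $q_+=\sum q_i$, the approximations of Kume et al. (2013) are

$$\hat{\mathcal C}_1=2^{q_+}(2\pi)^{(r-m)/2}(\det\hat K'')^{-1/2}e^{\Phi(\hat\lambda)},\qquad \hat{\mathcal C}_2=\hat{\mathcal C}_1(1+T),\qquad \hat{\mathcal C}_3=\hat{\mathcal C}_1e^T.$$

If $x$ has density $\phi$ and $R\in\mathcal E$ is positive definite, the polar decomposition (Muirhead, 1982, Theorem 2.1.14) shows that the density of $u(x)$ at $R^2$ is

$$2^{-q_+}\prod_i(\det R_i)^{d_i-q_i-1}\int_{\mathcal M}\phi(L_Ry)\,dy. \tag{2}$$

We always use this continuous version. On $\mathcal M$ our normal density equals $(2\pi)^{-r/2}\exp\{a^Tx+x^TBx-\Phi(\hat\lambda)\}$. Taking $R=I$ gives the following restatement of Kume et al. (2013, Proposition 1).

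**PROPOSITION 1.** *If $f$ is the density of $Z$, then $\mathcal C/\hat{\mathcal C}_1=(2\pi)^{m/2}f(0)$.*

The problem is therefore a local limit theorem with relative error in arbitrary dimension.

## 3. THEORETICAL RESULTS

### 3·1. *General bounds*

Proofs of the results in this section are in the Supplementary Material below. Except where a limit is taken, constants implied by $O(\cdot)$ are absolute, as is $c_0>0$. We have not computed their values.

Call $(N,\chi)$ admissible if $N\in\mathcal E$ is positive definite and

$$L_N\preceq\hat C\preceq\chi L_N.$$

For example, $N$ may be the smallest eigenvalue of $\hat C$ times $I$, and $\chi$ the condition number of $\hat C$. A general $N$ allows different columns to have very different concentrations. Define

$$\delta=\sum_{i=1}^pq_i^2\,\mathrm{tr}(N_i^{-1}),\qquad \epsilon=\chi\hat\rho_{13}^2+\chi^3\delta .$$

**PROPOSITION 2.** *For any $\mathcal M$, any $(a,B)$ and any admissible $(N,\chi)$ with $\epsilon\le c_0$, we have $T=O(\epsilon)$ and $\mathcal C/\hat{\mathcal C}_1=1+T+O(\epsilon^2)$. Consequently*

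$$\hat{\mathcal C}_1/\mathcal C=1+O(\epsilon),\qquad \hat{\mathcal C}_k/\mathcal C=1+O(\epsilon^2)\quad(k=2,3). \tag{3}$$

Thus the bound for the second-order approximations is the square of the first-order bound in every dimension. In the Bingham case, $a=0$, no condition number is needed, and a single term of $T$ controls the error.

**PROPOSITION 3.** *For any $\mathcal M$ and $B$, if $a=0$ and $\hat\rho_4\le c_0$, then $\hat{\mathcal C}_1/\mathcal C=1+O(\hat\rho_4)$ and $\hat{\mathcal C}_k/\mathcal C=1+O(\hat\rho_4^{3/2})$ for $k=2,3$.*

In the notation of §S1, Barvinok & Rudelson (2022) assume that $m\|\Lambda\|$ is small. Since $\hat\rho_4\le3\,\mathrm{tr}\Lambda^2\le6m\|\Lambda\|$, the hypothesis of Proposition 3 is weaker, up to the value of the constant.

The next result removes $\hat\rho_{13}$ from Proposition 2.

**PROPOSITION 4.** *Let $(N,\chi)$ be admissible and let $n_*$ be the smallest eigenvalue of $N$. Then $\epsilon=O(\chi^3m^2/n_*)$. If $BL_ga=0$ for every block-diagonal $g$, then also $\epsilon=O(\chi^4\delta)$.*

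### 3·2. *The Fisher matrix and Kent cases*

The Fisher matrix distribution has $\mathcal M=\mathcal V_{d,q}$, $B=0$ and $a=\mathrm{vec}(A)$. Let $\omega_1,\ldots,\omega_q\ge0$ be the singular values of $A$.

The multicomponent Kent distribution has $d_i=d$, $q_i=1$ and $a_i=\kappa_i\gamma_i$, with $\kappa_i\ge0$ and unit vectors $\gamma_i$. The $d\times d$ blocks of $B$ satisfy $B_{ji}\gamma_i=0$ and $\mathrm{tr}B_{ii}=0$. Put $\mathcal D=\mathrm{diag}\{\max(d,\kappa_i)I_d\}$. We call the distribution $\theta$-conditioned, for $0<\theta\le1$, if

$$\theta\mathcal D\preceq\mathcal D-2B\preceq\theta^{-1}\mathcal D. \tag{4}$$

**PROPOSITION 5.** *For any Fisher matrix distribution, and for any $\theta$-conditioned Kent distribution, put respectively*

$$\epsilon_*=q^2\sum_{j=1}^q\frac1{d+\omega_j},\qquad\qquad \epsilon_*=\theta^{-9}\sum_{i=1}^p\frac1{d+\kappa_i}.$$

*If $\epsilon_*\le c_0$, then (3) holds with $\epsilon_*$ in place of $\epsilon$.*

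Consider the ray $(\psi a,\psi B)$ as $\psi\to\infty$. If $A$ has full rank, then $\epsilon_*=O(\psi^{-1})$. This gives Proposition 4 of Kume et al. (2013), with rates. Some rank condition is needed there, as $A=0$ shows.

Their Proposition 5 assumes a nondegenerate mode at $(\gamma_1,\ldots,\gamma_p)$, that is, $\mathrm{diag}(\kappa_iI_d)-2B\succ0$. Then (4) holds with a fixed $\theta$ for all large $\psi$, so that result also follows, with rates.

### 3·3. *High concentration*

Now fix $\mathcal M$ and $(a,B)$, on which implied constants may depend, and define

$$v=\max_{x\in\mathcal M}(a^Tx+x^TBx),\qquad v^*=\inf_{C(\lambda)\succ0}\big\{\tfrac12\mathrm{tr}\,\lambda+\tfrac12a^TC(\lambda)^{-1}a\big\}.$$

Here $v^*\ge v$ is the value of the semidefinite relaxation of Shor (1987). Let $\mathcal G$ be the set of $(a,B)$ such that $C(\lambda)\succ0$ and $C(\lambda)^{-1}a\in\mathcal M$ for some $\lambda$. This is the exactness region of Cifuentes et al. (2020), and $v^*=v$ on it. A link between products of high-dimensional spheres and log-determinant semidefinite programs appears in Tang et al. (2025).

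**PROPOSITION 6.** *Evaluate $\mathcal C$ and $\hat{\mathcal C}_k$ at $(\psi a,\psi B)$, and let $\psi\to\infty$.*

*(i) If $(a,B)\in\mathcal G$, then $\hat{\mathcal C}_1/\mathcal C=1+O(\psi^{-1})$ and $\hat{\mathcal C}_k/\mathcal C=1+O(\psi^{-2})$ for $k=2,3$.*

*(ii) For every $(a,B)$ and $k=1,3$, $\log(\hat{\mathcal C}_k/\mathcal C)=\psi(v^*-v)+O(\log\psi)$.*

*(iii) For Lebesgue almost every $(a,B)$ and each $k$, the following are equivalent: $\hat{\mathcal C}_k/\mathcal C\to1$; $v^*=v$; $(a,B)\in\mathcal G$.*

*(iv) If $m>1$, the set on which $v^*>v$ is open and nonempty.*

Up to a null set, part (i) therefore gives the largest possible extension of the high-concentration results of Kume et al. (2013). Failure occurs in simple models. For the density proportional to $\exp\{-\psi(\cos\vartheta_1+\cos\vartheta_2+\cos\vartheta_1\cos\vartheta_2)\}$ on the torus, the proof of (iv) gives $v^*-v\ge1/2$.

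## 4. SHARPNESS OF THE BOUNDS

For the uniform distribution on $p$ copies of $\mathcal V_{d,q}$, Proposition 3 of Kume et al. (2013), applied to each factor, gives

$$\log\frac{\hat{\mathcal C}_1}{\mathcal C}=p\sum_{j=0}^{q-1}\Big\{\frac{d-j-1}2\log\Big(1-\frac jd\Big)+\frac j2+S\Big(\frac{d-j}2\Big)\Big\}.$$

Here $S(y)$ is the remainder in Stirling's formula for $\log\Gamma(y)$, which is positive, decreasing and asymptotic to $1/(12y)$. The first two terms in braces sum to at least $j^2/(4d)$, so the whole expression exceeds a constant multiple of $pq^3/d$.

Together with Proposition 5, this identifies two thresholds. The ratio $\hat{\mathcal C}_1/\mathcal C$ tends to one uniformly over Fisher matrix distributions if and only if $q^3/d\to0$. For fixed $\theta$, it does so uniformly over $\theta$-conditioned Kent distributions if and only if $p/d\to0$.

For the uniform distribution with $q=1$, $\mathcal C/\hat{\mathcal C}_1=\exp\{T+O(p/d^3)\}$ with $T=-p/(6d)$. So the order $\epsilon^2$ is attained by $\hat{\mathcal C}_2$. We make no such claim for $\hat{\mathcal C}_3$.

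The dependence on concentration is also of the right order. In the Kent case with $B=0$, the forms are independent multiples of noncentral $\chi^2_d$ variables, with noncentralities $\ell_i=\{(d^2+4\kappa_i^2)^{1/2}-d\}/2$. Their cumulants give

$$T=-\sum_i\frac{d^2+6d\ell_i+18\ell_i^2}{6(d+2\ell_i)^3}.$$

Hence the first-order error has exact order $\sum(d+\kappa_i)^{-1}$ whenever this sum is small.

Finally, small cumulants alone are not sufficient when $a\ne0$. Let $y_0,y_1,y_2\sim\mathcal N(\kappa,1)$ and $z\sim\mathcal N(0,1)$ be independent, and take $x_1=(y_0,y_1)$ and $x_2=(y_0+\sigma z,y_2)$. After each $x_i$ is rescaled, this is the saddlepoint distribution for some $(a,B)$ on the torus. As $\sigma\to0$, the quantities $\hat\rho_4,\hat\rho_{13}^2,\hat\rho_{23}^2$ have limits of order $\kappa^{-2}$. Before rescaling, the density of $u(x)$ at its mean is

$$E\big[g(b-y_0^2)\,g\{b+\sigma^2-(y_0+\sigma z)^2\}\big],\qquad b=2\kappa^2+2,$$

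where $g$ is the density of $y_1^2$. Since $g^2$ is not integrable at zero, Fatou's lemma gives $\mathcal C/\hat{\mathcal C}_1\to\infty$ as $\sigma\to0$.

## SUPPLEMENTARY MATERIAL

Below, $c$ denotes positive absolute constants, and $c_0$ is taken as small as required. The operator, Frobenius and Schatten norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_s$.

We use two standard facts about normal vectors. A polynomial $P$ of degree at most four satisfies $(E|P|^j)^{1/j}\le cj^2E|P|$ for $j\ge1$ (Janson, 1997, Ch. 5). A closed set of standard normal probability at least $1/2$ is at distance greater than $y$ from the vector with probability at most $e^{-y^2/2}$ (Ledoux, 2001, Ch. 2).

### S1. *Expansion near the origin*

Fix an admissible pair. Rotate the columns of each $X_i$ so that $N$ is diagonal, and replace $x$ by $L_{N^{1/2}}x$. This transforms $u(x)$ linearly, so $f(0)$ and the $\hat\rho$ are unchanged. Now

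$$x\sim\mathcal N_r(\mu,V),\qquad \chi^{-1}I\preceq V\preceq I,\qquad Eu(x)=N.$$

In particular, the diagonal entries of $N_i$ are at least $d_i/\chi$.

Write $x=V^{1/2}(z+\nu)$ with $z$ standard normal. For $t\in\mathcal E$ put $H_t=V^{1/2}L_tV^{1/2}$ and $h_t=H_t\nu$. Then

$$Z_t=\tfrac12\mathrm{tr}[t\{u(x)-N\}]=\tfrac12(z^TH_tz-\mathrm{tr}H_t)+h_t^Tz.$$

Give $\mathcal E$ the Euclidean norm $|t|^2=\mathrm{var}(Z_t)=\frac12\mathrm{tr}H_t^2+|h_t|^2$. We regard $Z$ as the element of $\mathcal E$ with $\langle t,Z\rangle=Z_t$, and put $F=(2\pi)^{m/2}f$. Since $\mathrm{tr}H_t^2+|h_t|^2=E|V^{1/2}L_tx|^2$ and $E|L_tx|^2=\mathrm{tr}(t^2N)$,

$$\mathrm{tr}(t^2N)/(2\chi)\le|t|^2\le\mathrm{tr}(t^2N). \tag{S1}$$

Let $\tau$ be standard normal in $\mathcal E$. Write $H_j,h_j$ for the values of $H_t,h_t$ on an orthonormal basis, and put

$$\Lambda=\sum_jH_j^2,\qquad \Xi=\sum_jh_jh_j^T.$$

Dropping the subscript $t$, the characteristic function of $Z$ is

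$$\varphi(t)=\det(I-\mathrm iH)^{-1/2}\exp\{-\tfrac{\mathrm i}2\mathrm{tr}H-\tfrac12h^T(I-\mathrm iH)^{-1}h\}=e^{-|t|^2/2+W(t)}.$$

The third and fourth cumulants of $Z_t$, divided by $3!$ and $4!$, are

$$P_3=\tfrac16\mathrm{tr}H^3+\tfrac12h^THh,\qquad P_4=\tfrac18\mathrm{tr}H^4+\tfrac12|Hh|^2.$$

Diagonalizing $H$ and expanding $\log(1+y^2)$, $\arctan y$ and $(1+y^2)^{-1}$ gives

$$0\le\mathrm{Re}\,W\le P_4,\qquad|\mathrm{Re}\,W-P_4|\le\|H\|^2P_4,\qquad|\mathrm{Im}\,W+P_3|\le\|H\|P_4. \tag{S2}$$

At $t=\tau$, Wick's formula gives $EP_4=\hat\rho_4/8$ and $EP_3^2=\hat\rho_{13}^2/4+\hat\rho_{23}^2/6$. Hence $T=EP_4-EP_3^2/2$. Wick's formula and Jensen's inequality also give

$$\mathrm{tr}\Lambda^2\le\hat\rho_4\le3\,\mathrm{tr}\Lambda^2+4|\Lambda\nu|^2+8\,\mathrm{tr}(\Lambda\Xi). \tag{S3}$$

Next, $K_{jkl}=\mathrm{tr}(H_jH_kH_l)+h_j^TH_kh_l+h_k^TH_lh_j+h_l^TH_jh_k$. The linear functionals $t\mapsto\mathrm{tr}(XH_t)$ and $t\mapsto v^Th_t$ have norms at most $\sqrt2\|X\|_F$ and $|v|$. Therefore

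$$\hat\rho_{23}\le(2\,\mathrm{tr}\Lambda^2)^{1/2}+3\{\mathrm{tr}(\Lambda\Xi)\}^{1/2},\qquad \hat\rho_{13}=\max_{|t|=1}\big[\mathrm{tr}\{H_t(\Lambda+\Xi)\}+2h_t^T\Lambda\nu\big]. \tag{S4}$$

**LEMMA S1.** *Let $\Sigma\succeq0$ act on $\mathcal E$ and put $\sigma(t)=\langle t,\Sigma t\rangle$. If $EP_3^2$, $EP_4$ and $\mathrm{tr}\Sigma$ are $O(\alpha)$, then*

$$(2\pi)^{-m/2}\int_{P_4\le1}\varphi e^{-\sigma/2}\,dt=1+T-\tfrac12\mathrm{tr}\Sigma+O\{\alpha^2+\alpha(E\|H_\tau\|^4)^{1/2}\}.$$

*Proof.* By symmetry the left side is $E(e^X\cos Y;P_4\le1)$, where $X=\mathrm{Re}\,W-\sigma/2$ and $Y=\mathrm{Im}\,W$. On this event $X\le1$ and $\|H\|\le2$. Thus $e^X\cos Y=1+X-Y^2/2+O(X^2+Y^4)$, which by (S2) equals

$$1+P_4-\sigma/2-P_3^2/2+O(P_3^4+P_4^2+\sigma^2+\|H\|^2P_4).$$

Where $P_4>1$, the polynomial $1+P_4-\sigma/2-P_3^2/2$ is itself of the order of the remainder. Take expectations, using the moment inequality and the Cauchy–Schwarz inequality. ∎

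### S2. *Moment bounds*

In §§S2–S4 put $\alpha=\hat\rho_{13}^2+\chi^2\delta=\epsilon/\chi$ and $\beta^2=2\chi\delta$.

Let $\mathcal H$ be the space of pairs $\omega=(\Omega,v)$, with $\Omega$ any real $r\times r$ matrix, $v\in\mathbb R^r$ and $|\omega|^2=\frac12\|\Omega\|_F^2+|v|^2$. The map $Jt=(H_t,h_t)$ is an isometry of $\mathcal E$ into $\mathcal H$. Each $H_t$ acts self-adjointly on $\mathcal H$ by $H_t\omega=(H_t\Omega,H_tv)$. Define an operator $M(\omega)$ on $\mathcal E$, linear in $\omega$, by

$$M(\omega)t=J^*H_t\omega.$$

**LEMMA S2.** *We have $\|M(\omega)\|_1\le\beta|\omega|$, $|\Lambda\nu|\le\beta$ and $E\,\mathrm{tr}(\tau^2)\le\beta^2$. Moreover $\mathrm{tr}\Lambda^2$, $\mathrm{tr}(\Lambda\Xi)$, $EP_3^2$ and $EP_4$ are $O(\alpha)$.*

*Proof.* Consider the normal distribution on $\mathcal E$ with density proportional to $\exp\{-\mathrm{tr}(t^2N)/2\}$. Its distinct entries are independent. In a block where $N$ has entries $n_j$, their variances are $1/n_j$ on the diagonal and $1/(n_j+n_l)$ off it. By (S1), the covariance of $\tau$ is at most $2\chi$ times the covariance of this distribution. Hence

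$$E(\tau^2)\preceq s=2\chi\,\mathrm{diag}(q_iN_i^{-1}),\qquad E(\tau N\tau)\preceq2\chi\,\mathrm{diag}(q_iI). \tag{S5}$$

Here $\sum q_i\,\mathrm{tr}\,s_i=\beta^2$, which gives the third claim, and $|s|^2\le4\chi^2\delta$ by (S1).

Let $\Theta=u(V^{1/2}v)+\frac12\sum_lu(V^{1/2}\Omega_l)$, where $\Omega_l$ are the columns of $\Omega$. As $V\preceq I$,

$$|M(\omega)t|^2\le|H_t\omega|^2\le\mathrm{tr}(t^2\Theta),\qquad\mathrm{tr}\,\Theta\le|\omega|^2.$$

Let $\theta_{ij},e_{ij}$ be the eigenvalues and orthonormal eigenvectors of $\Theta_i$. Then $M(\omega)$ is the map $t\mapsto(\theta_{ij}^{1/2}t_ie_{ij})_{i,j}$ followed by a contraction. The map $t\mapsto t_ie_{ij}$ has rank at most $q_i$ and squared Frobenius norm $E|\tau_ie_{ij}|^2\le e_{ij}^Ts_ie_{ij}$. Therefore

$$\|M(\omega)\|_1\le\sum_{i,j}(\theta_{ij}\,q_i\,e_{ij}^Ts_ie_{ij})^{1/2}\le\beta|\omega|.$$

Since $\mathrm{tr}M\{(0,v)\}=v^T\Lambda\nu$, we also get $|\Lambda\nu|\le\beta$.

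Finally, $\Lambda=V^{1/2}E(L_\tau VL_\tau)V^{1/2}\preceq H_s$. So by (S4),

$$\mathrm{tr}\{\Lambda(\Lambda+\Xi)\}\le\mathrm{tr}\{H_s(\Lambda+\Xi)\}\le|s|(\hat\rho_{13}+2\beta)=O(\alpha).$$

The remaining claims follow from (S3) and (S4). ∎

### S3. *The smoothed density*

The function $\varphi$ need not be integrable, so we first add a small normal perturbation to $Z$. Define an operator $D$ on $\mathcal E$ and a vector $\omega_t\in\mathcal H$ by

$$\langle t,Dt\rangle=\mathrm{tr}\{H_t^2(\Lambda/2+\Xi)\},\qquad\omega_t=(I+H_t^2)^{-1}H_tJt.$$

By Lemma S2, $\mathrm{tr}D=O(\alpha)$. The linear map $\mathcal B_t:\omega\mapsto M(\omega)t$ has adjoint $H_tJ$, so $\|\mathcal B_t\|_F^2=\langle t,Dt\rangle$.

**LEMMA S3.** *If $\alpha\le c_0$, then*

$$(2\pi)^{-m/2}\int|\varphi(t)|\exp\{\tfrac14|\omega_t|^2-\tfrac32\langle t,Dt\rangle\}\,dt=O(1).$$

*Proof.* We first dominate $|\varphi|$ by a mixture of normal kernels. Since $\log(1+y)\ge y/(1+y)$,

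$$-\log|\varphi(t)|\ge\tfrac12\langle Jt,(I+H_t^2)^{-1}Jt\rangle=\tfrac12|Jt-H_t\omega_t|^2+\tfrac12|\omega_t|^2.$$

Applying the contraction $J^*$ to the first term gives

$$-\log|\varphi(t)|\ge\tfrac14|\omega_t|^2+Q(t),\qquad Q(t)=\min_\omega\{\tfrac12|t-\mathcal B_t\omega|^2+\tfrac14|\omega|^2\}.$$

Let $\xi\sim\mathcal N(0,2I)$ in $\mathcal H$. Completing the square,

$$e^{-Q(t)}=\det(I+2\mathcal B_t\mathcal B_t^*)^{1/2}\,Ee^{-|t-\mathcal B_t\xi|^2/2}\le e^{\langle t,Dt\rangle}Ee^{-|t-M(\xi)t|^2/2}.$$

Integrating over $t$ bounds the quantity in the lemma by $E(\det G)^{-1/2}$, where

$$G=\{I-M(\xi)\}^*\{I-M(\xi)\}+D.$$

We now bound this determinant from below. Let $\mathcal K$ be the set of $\omega$ with $\|M(\omega)\|_F\le1/4$ and $|\mathrm{tr}M(\omega)|\le1$. As $E\|M(\xi)\|_F^2=2\,\mathrm{tr}D$ and $E\{\mathrm{tr}M(\xi)\}^2\le2\beta^2$, we have $\mathrm{pr}(\xi\in\mathcal K)\ge1/2$. So the distance $\varrho$ from $\xi$ to $\mathcal K$ satisfies $\mathrm{pr}(\varrho>y)\le e^{-y^2/4}$.

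Write $\xi=\xi_0+\xi_1$ with $\xi_0\in\mathcal K$ and $|\xi_1|=\varrho$. Put $X=I-M(\xi_0)$ and $\tilde G=(X^{-1})^*GX^{-1}$. The logarithmic series gives $\log\det X\ge-2$. Also

$$|Xt|\le|t-M(\xi)t|+\varrho\langle t,Dt\rangle^{1/2}\le(1+\varrho^2)^{1/2}\langle t,Gt\rangle^{1/2},$$

so every eigenvalue $g_j$ of $\tilde G$ is at least $(1+\varrho^2)^{-1}$.

With $Y=M(\xi_1)X^{-1}$ we have $\tilde G\succeq(I-Y)^*(I-Y)\succeq I-Y-Y^*$. Lemma S2 and $\|X^{-1}\|\le4/3$ then give

$$\sum_j(1-g_j)_+\le2\|Y\|_1\le3\beta\varrho.$$

For $0<g\le1$ we have $-\log g\le(1-g)(1-\log g)$. Hence

$$(\det G)^{-1/2}\le\exp\big[2+\tfrac32\beta\varrho\{1+\log(1+\varrho^2)\}\big],$$

and this has bounded expectation when $\beta\le1$. ∎

Define $\Sigma$ by $\langle t,\Sigma t\rangle=3\langle t,Dt\rangle+\mathrm{tr}(t^2)$, so that $\mathrm{tr}\Sigma=O(\alpha)$. For a covariance operator $\Sigma'$, let $F_{\Sigma'}(w_0)=EF(w_0+w)$ with $w\sim\mathcal N(0,\Sigma')$.

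**LEMMA S4.** *If $\alpha\le c_0$, then $\sup F_{\Sigma'}=O(1)$ for all $\Sigma'\succeq\Sigma$, and*

$$F_{j\Sigma}(0)=1+T-\tfrac j2\mathrm{tr}\Sigma+O(\alpha^2)\qquad(j=1,2).$$

*Proof.* Put $\zeta=|\omega_t|^2+\mathrm{tr}(t^2)$. Lemma S3 gives

$$(2\pi)^{-m/2}\int|\varphi|\,e^{\zeta/4-\langle t,\Sigma t\rangle/2}dt=O(1).$$

Fourier inversion proves the first claim. For the second, we split the inversion integral into three parts.

Since $\|H_t\|^2\le\mathrm{tr}(t^2)$, we have $E\|H_\tau\|^4=O(\alpha^2)$. So Lemma S1 evaluates the part with $P_4\le1$, with error $O(\alpha^2)$.

Put $\ell=8\log(1/\alpha)$. By the last display, the part with $P_4>1$ and $\zeta>\ell$ is $O(\alpha^2)$.

If $\zeta\le\ell$, then

$$\mathrm{Re}\,W\le P_4\le\tfrac12|H_tJt|^2\le\tfrac12(1+\|H_t\|^2)^2|\omega_t|^2\le(1+\ell)^3.$$

The moment inequality, with $j$ of order $\alpha^{-1/2}$, gives $\mathrm{pr}\{P_4(\tau)>1\}\le\exp(-c\alpha^{-1/2})$. The remaining part is therefore at most $\exp\{(1+\ell)^3-c\alpha^{-1/2}\}=O(\alpha^2)$. ∎

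### S4. *Proof of Proposition 2*

Lemma S2 gives $T=O(\epsilon)$. It remains to remove the smoothing. We show that $F$ is holomorphic and bounded near zero, and then extrapolate. Put $\eta=\chi^{-1/2}$.

*Step 1: change of variable.* We have $Z=w$ exactly when $u(x)=N+U_w$, where $\langle t,w\rangle=\frac12\mathrm{tr}(tU_w)$ for all $t$. Take $t$ with entries $(U_w)_{jl}/(n_j+n_l)$ in each block. Then (S1) gives

$$\sum(U_w)_{jl}^2/(n_j+n_l)\le2|w|^2.$$

Let $\mathcal LY=N^{1/2}Y+YN^{1/2}$ and $y_w=\mathcal L^{-1}U_w$. Thus $w\mapsto y_w$ is a linear bijection of $\mathcal E$, with $\|y_w\|_F\le\sqrt2|w|$. The equation $(N^{1/2}+Y)^2=N+U_w$ reads $\Pi(Y)=y_w$, where

$$\Pi(Y)=Y+\mathcal L^{-1}(Y^2).$$

The entries $n_j$ are at least $1/\delta$, which we may take to be at least $400$. On the complex ball $\|Y\|_F\le10$, the map $Y\mapsto\mathcal L^{-1}(Y^2)$ is then $\frac12$-Lipschitz, and $R=N^{1/2}+Y$ has real part at least $N^{1/2}/2$. By the contraction principle, $\Pi$ has a holomorphic, $2$-Lipschitz inverse on the ball of radius $5$, which is real at real points.

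For real $w$ with $\|y_w\|_F\le5$, formula (2) gives $F(w)=\Psi\{\Pi^{-1}(y_w)\}$. Here $\Psi(Y)$ is a constant multiple of (2) at $R=N^{1/2}+Y$, and is holomorphic.

*Step 2: two inequalities.* On the ball $\|Y\|_F\le10$,

$$\log\Psi(Y)+\tfrac52\chi\|Y\|_F^2\ \text{ is convex for real }Y,\qquad|\Psi(Y_1+\mathrm iY_2)|\le\Psi(Y_1)e^{5\chi\|Y_2\|_F^2/2}. \tag{S6}$$

For the integral in (2), both statements hold with $\chi/2$ in place of $5\chi/2$. This is because $V^{-1}\preceq\chi I$, because $|L_Yy|=\|Y\|_F$ for real $Y$ and $y\in\mathcal M$, and because mixtures of log-convex functions are log-convex.

For the determinants, both hold with $2\chi$. Indeed, for real $R$ and $Y'$, let $\sigma_{ij}$ be the eigenvalues of $R_i^{-1/2}Y_i'R_i^{-1/2}$. The second derivative of $\log\det R_i$ in direction $Y'$ is $-\sum_j\sigma_{ij}^2$, and $|\det(R_i+\mathrm iY_i')|=\det R_i\prod_j(1+\sigma_{ij}^2)^{1/2}$. Finally, $d_i\sum_j\sigma_{ij}^2\le4\chi\|Y_i'\|_F^2$, because $N_i\succeq(d_i/\chi)I$.

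*Step 3: boundedness.* Take a real $Y_0$ with $\|Y_0\|_F\le1$. Move a distance $\eta$ in the direction of the gradient of $\Psi$, or in any direction if it vanishes, to reach $Y_1$. By (S6), $\Psi(Y)\ge e^{-10}\Psi(Y_0)$ whenever $Y$ is real and $\|Y-Y_1\|_F\le\eta$.

Choose $w_1$ with $y_{w_1}=\Pi(Y_1)$. By Step 1, $F(w_1+w)\ge e^{-10}\Psi(Y_0)$ for $|w|\le\eta/3$. Under $\mathcal N(0,\Sigma)$ this ball has probability at least $1-9\chi\,\mathrm{tr}\Sigma\ge1/2$. Lemma S4 therefore gives

$$\Psi(Y_0)\le2e^{10}F_\Sigma(w_1)=O(1).$$

By (S6), $\Psi=O(1)$ on the complex ball of radius $\eta$.

*Step 4: extrapolation.* For real $w$, the function $z\mapsto\Psi\{\Pi^{-1}(zy_w)\}$ is holomorphic and $O(1)$ for $|z||w|\le\eta/3$. Let $F^{(2)}$ be the quadratic Taylor term of $F$ at zero. Cauchy's estimates give $F(0)=O(1)$, $F^{(2)}(w)=O(\chi|w|^2)$ and

$$\tfrac12\{F(w)+F(-w)\}=F(0)+F^{(2)}(w)+O(\chi^2|w|^4)\qquad(|w|\le\eta/6).$$

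Outside this ball, $F(0)+F^{(2)}(w)=O(\chi^2|w|^4)$.

Now let $w\sim\mathcal N(0,j\Sigma)$ with $j\in\{1,2\}$, and put $b=1/(8\,\mathrm{tr}\Sigma)$. Multiplying the density of $w$ by $e^{b|w|^2}$ gives at most $\sqrt2$ times a normal density whose covariance is at least $\Sigma$. By Lemma S4,

$$E\{F(w);|w|>\eta/6\}=O(e^{-b\eta^2/36})=O(\epsilon^2).$$

Since $\chi^2E|w|^4=O(\epsilon^2)$, it follows that

$$F_{j\Sigma}(0)=F(0)+j\gamma+O(\epsilon^2),$$

where $\gamma$ is the mean of $F^{(2)}$ under $\mathcal N(0,\Sigma)$. Eliminating $\gamma$ and using Lemma S4,

$$F(0)=2F_\Sigma(0)-F_{2\Sigma}(0)+O(\epsilon^2)=1+T+O(\epsilon^2).$$

Proposition 1 completes the proof. ∎

### S5. *Proof of Proposition 3*

Here $\nu=0$. Put $\alpha=\hat\rho_4=E\,\mathrm{tr}H_\tau^4$. By (S3) and (S4), $\mathrm{tr}\Lambda^2\le\alpha$ and $EP_3^2=O(\alpha)$. Lemma S1 with $\Sigma=0$ shows that the region $P_4\le1$ contributes $1+T+O(\alpha^{3/2})$ to the inversion integral. We bound the rest by a change of variable.

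Regard $Jt=H_t$ as an isometry into the symmetric matrices, with inner product $\frac12\mathrm{tr}(XY)$, and define

$$y(t)=J^*\arctan H_t.$$

Work in an eigenbasis of $H_t$, with eigenvalues $\tan\vartheta_j$, where $|\vartheta_j|<\pi/2$. Put

$$l_j=-2\log\cos\vartheta_j,\qquad\zeta=\sum_j\min(l_j,l_j^2).$$

The derivative of $y$ is $J^*\mathcal SJ$, where $\mathcal S$ multiplies entry $(j,k)$ by the divided difference of $\arctan$ (Bhatia, 1997, Theorem V.3.3). That divided difference is

$$\cos\vartheta_j\cos\vartheta_k\,\frac{\vartheta_j-\vartheta_k}{\sin(\vartheta_j-\vartheta_k)}\ge e^{-(l_j+l_k)/2}.$$

The derivative is positive definite everywhere, so $y$ is injective. Jensen's inequality, applied in an eigenbasis of $J^*\mathcal SJ$, gives

$$\log\det y'(t)\ge\mathrm{tr}\{J^*(\log\mathcal S)J\}\ge-\tfrac12\sum_j\Lambda_{jj}l_j\ge-\tfrac12\alpha^{1/2}(\zeta^{1/2}+\zeta).$$

Also $-\log|\varphi|=\frac14\sum l_j$ and $|y|^2\le\frac12\sum\vartheta_j^2$. The ratio $(l_j-\vartheta_j^2)/\min(l_j,l_j^2)$ is bounded away from zero: it is continuous and positive, with limits $1/6$ as $l_j\to0$ and $1$ as $l_j\to\infty$. Hence, for $\alpha\le c_0$,

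$$|\varphi(t)|\le2e^{-c\zeta}e^{-|y(t)|^2/2}\det y'(t). \tag{S7}$$

So $\varphi$ is integrable, and the region $\zeta>1/(4\alpha)$ contributes $O(e^{-c/\alpha})$.

For the remaining region, $H_t^2\preceq|t|^2\Lambda$ gives $\|H_t\|_4\le\alpha^{1/4}|t|$. By duality, $|J^*X|\le\frac12\alpha^{1/4}\|X\|_{4/3}$. For each eigenvalue $e_j=\tan\vartheta_j$,

$$|e_j-\vartheta_j|\le|e_j|\min(1,e_j^2),\qquad\min(1,e_j^4)\le4\min(l_j,l_j^2).$$

As $t-y=J^*(H_t-\arctan H_t)$, Hölder's inequality yields

$$\|H_t-H_y\|_4\le\tfrac12\alpha^{1/2}\|H_t-\arctan H_t\|_{4/3}\le(\alpha\zeta)^{1/2}\|H_t\|_4.$$

Thus $y$ maps $\{P_4>1,\ \zeta\le1/(4\alpha)\}$ into $\{P_4>1/16\}$. By (S7), this region contributes at most $2\,\mathrm{pr}\{P_4(\tau)>1/16\}=O(\alpha^2)$. ∎

### S6. *Proofs of Propositions 4 and 5*

*Proof of Proposition 4.* Since $0\preceq\Lambda\preceq H_s$, we have $\|\Lambda\|_F\le\sqrt2|s|$. So (S4) and Lemma S2 give

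$$\hat\rho_{13}\le\max_{|t|=1}\mathrm{tr}(H_t\Xi)+O(\chi\delta^{1/2}).$$

In general $\mathrm{tr}\,\Xi\le m$, $\|H_t\|^2\le2\chi|t|^2/n_*$ and $\delta\le4m^2/n_*$. This proves the first bound.

For the second, let $\mathcal A=\{L_ga:g\text{ block-diagonal}\}$. This space is invariant under every $L_g$, and $\hat C=L_{\hat\lambda}$ on it. After the rescaling of §S1, therefore, $\mu\in\mathcal A$ and $V^{-1}=L_{\lambda'}$ on $\mathcal A$, where $\lambda'=N^{-1/2}\hat\lambda N^{-1/2}$.

If block $i$ of $a$ has a nonzero column $z$, then $\mathcal A$ contains every point with $X_i=zv^T$ and all other blocks zero. So $V^{-1}\succeq I$ forces $\lambda_i'\succeq I$. Put $g_i=(\lambda_i')^{-1}$ for these blocks and $g_i=0$ otherwise. Then $V=L_g$ on $\mathcal A$, and

$$\mathrm{tr}(H_t\Xi)=E\{(VL_\tau\mu)^TL_tVL_\tau\mu\}=\mathrm{tr}(t\Theta),\qquad\Theta=gE\{\tau u(\mu)\tau\}g.$$

As $u(\mu)\preceq N$, (S5) gives $0\preceq\Theta_i\preceq2\chi q_iI$. Hence

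$$|\mathrm{tr}(t\Theta)|^2\le\mathrm{tr}(t^2N)\,\mathrm{tr}(\Theta^2N^{-1})\le8\chi^3\delta|t|^2.$$

Thus $\hat\rho_{13}^2=O(\chi^3\delta)$. ∎

*Proof of Proposition 5.* Both families satisfy $BL_ga=0$. By Propositions 2 and 4, it suffices to find an admissible pair with $\chi^4\delta\le2\epsilon_*$.

In the Fisher case the saddlepoint equation is $d\lambda^{-1}+\lambda^{-1}A^TA\lambda^{-1}=I$. Its solution has eigenvalues $\{d+(d^2+4\omega_j^2)^{1/2}\}/2\ge\max(d,\omega_j)$. Take $N=\hat\lambda$ and $\chi=1$.

In the Kent case $\mathrm{tr}\,\hat C_{ii}=d\hat\lambda_i$, so $\hat\lambda_i>0$. Since $(\hat C^{-1})_{ii}\succeq(\hat C_{ii})^{-1}$, the saddlepoint equation gives

$$1=\kappa_i^2/\hat\lambda_i^2+\mathrm{tr}(\hat C^{-1})_{ii}\ge\kappa_i^2/\hat\lambda_i^2+d/\hat\lambda_i.$$

Hence $L_{\hat\lambda}\succeq\mathcal D$. By (4), $\hat C=(L_{\hat\lambda}-\mathcal D)+(\mathcal D-2B)$ lies between $\theta L_{\hat\lambda}$ and $\theta^{-1}L_{\hat\lambda}$. Take $N=\theta\hat\lambda$ and $\chi=\theta^{-2}$. ∎

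### S7. *Proof of Proposition 6*

We return to the original coordinates, and constants may now depend on $\mathcal M$ and $(a,B)$. Put

$$\Phi_0(\lambda)=\tfrac12\mathrm{tr}\,\lambda+\tfrac12a^TC(\lambda)^{-1}a=\max_{x\in\mathbb R^r}\big(a^Tx+x^TBx+\tfrac12\mathrm{tr}[\lambda\{I-u(x)\}]\big). \tag{S8}$$

For the parameter $(\psi a,\psi B)$, the value of $\Phi$ at $\psi\lambda$ is $\psi\Phi_0(\lambda)-\frac12\log\det\{\psi C(\lambda)\}$.

(i) Suppose that $C(\lambda_0)\succ0$ and $x_0=C(\lambda_0)^{-1}a\in\mathcal M$. Then $\lambda_0$ is stationary for $\Phi_0$. The Hessian there is $t\mapsto(L_tx_0)^TC(\lambda_0)^{-1}L_tx_0$, which is positive definite. The implicit function theorem and convexity give $\hat C/\psi\to C(\lambda_0)$. So $n_*$ can be taken of order $\psi$ with $\chi$ bounded, and Propositions 2 and 4 apply.

(ii) The exponent in (1) is Lipschitz, so $\log\mathcal C=\psi v+O(\log\psi)$.

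Choose $\lambda$ with $\Phi_0(\lambda)\le v^*+\psi^{-1}$, and add $\psi^{-1}I$ to it. This shows that $\min\Phi\le\psi v^*+O(1)$.

Feasible $\lambda$ are bounded below and satisfy $\mathrm{tr}\,\lambda\le2\Phi_0(\lambda)$. Hence $\|C(\lambda)\|=O(1+e)$, where $e=\Phi_0(\lambda)-v^*\ge0$. For large $\psi$ it follows that

$$\Phi(\psi\lambda)\ge\psi v^*+\psi e/2-O(\log\psi).$$

Therefore $\min\Phi=\psi v^*+O(\log\psi)$ and $\|\hat C\|=O(\psi)$.

The saddlepoint equation gives $\mathrm{tr}\,\hat C^{-1}\le q_+$, so $N=I/q_+$ is admissible with $\chi=O(\psi)$. By (S1), $\log\det\hat K''=O(\log\psi)$. Finally, $T$ is bounded, because standardized quadratic forms have bounded third and fourth moments. This proves (ii).

(iii) Suppose that $v^*=v$. A minimizing sequence for $\Phi_0$ is bounded, as above. Let $\lambda$ be a limit point, so that $C(\lambda)\succeq0$. The function of $x$ in (S8) is at most $v$ everywhere and equals $v$ at a mode $x_0\in\mathcal M$. Hence $C(\lambda)x_0=a$.

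If $(a,B)\notin\mathcal G$, then $C(\lambda)$ is singular. In that case $(a,B)$ lies in the image of the smooth map

$$(x_0,\lambda,C)\mapsto\{Cx_0,(L_\lambda-C)/2\},$$

with $x_0\in\mathcal M$, $\lambda\in\mathcal E$ and $C$ symmetric and singular. The domain is a finite union of manifolds of dimension at most $(r-m)+m+r(r+1)/2-1$. This is one less than the dimension of the parameter space, so the image is a null set.

Thus $v^*>v$ almost everywhere outside $\mathcal G$, and parts (i) and (ii) prove the equivalence for $k=1,3$.

For $k=2$, note that $1+T$ is a semialgebraic function of $\psi$. Such a function is eventually either zero or larger in modulus than a fixed power of $\psi$ (Bochnak et al., 1998, §2.6). In neither case can $\hat{\mathcal C}_2/\mathcal C$ tend to one when $v^*>v$.

(iv) Both $v$ and $v^*$ are finite convex functions of $(a,B)$, and hence continuous. So it suffices to give one example for each $\mathcal M$.

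If some $q_i\ge2$, take $a=0$ and let $x^TBx$ be the squared length of the first row of $X_i$. Then $v=1$. Feasibility means that $\lambda_i\succ2I$ and that the other blocks are positive definite, so $v^*=q_i$.

Otherwise $p\ge2$ and every $q_i=1$. Take the exponent $-y_1-y_2-y_1y_2$, where $y_i$ is the first coordinate of $x_i$. Inspecting the corners of $[-1,1]^2$ gives $v=1$. By (S8), $v^*$ is at least the mean of the exponent under any distribution on $\mathbb R^r$ with $Eu(x)=I$. Let $(y_1,y_2)=(-\frac12+z,-\frac12-z)$, where $z=\pm\sqrt3/2$ with equal probabilities. Set the other coordinates of $x_1,x_2$ to zero, and fix the remaining $x_i$ on their spheres. This gives $v^*\ge3/2$. ∎
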